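# How Far from Exponential? S-Convexity and Monotone Orders Under Independent Random Yields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2022) use S-convexity to show that optimal orders from suppliers with independent random yields are nonincreasing in the initial inventory when the cost is quadratic or the demand is exponential. We study how far this result extends. We assume bounded, nonconstant yields, a positive initial inventory, and a demand density $f$ that is positive and continuously differentiable on $(0,\infty)$. We ask for guarantees valid for all yield distributions and cost parameters. When $f$ is a mixture of exponentials with smallest rate $\lambda$, S-convexity and monotonicity of orders are each equivalent to $te^{\lambda t}f(t)$ being nondecreasing. For general $f$, we characterize monotonicity with two suppliers exactly. With three suppliers, monotonicity forces the elasticity of $e^{\lambda t}f(t)$ to lie in $[-1,5)$ for some $\lambda$, whereas an elasticity in $[-1,0]$ suffices for any number of suppliers. The guarantee therefore extends beyond exponential demand, but only to densities whose tails are exponential up to a polynomial factor.

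**Keywords:** S-convexity • inverse M-matrices • random yield • nonincreasing optimal solutions

## 1. Introduction

A buyer facing unreliable suppliers usually splits its order among them. Stock on hand and deliveries from different suppliers all serve the same demand, so they are naturally regarded as substitutes. One therefore expects that a buyer with more stock orders less from every supplier, at least when the yields are independent.

This property is hard to establish, because the response of each order depends on the inverse of a matrix of expectations. Chen and Li (2022) introduce S-convexity to handle such questions. Their theorem 8 gives the property for independent yields in two cases: a quadratic inventory cost, and linear holding and shortage costs with exponential demand. In both cases the Hessian of the expected cost is a diagonal matrix plus a matrix of rank one. This structure is generally lost for other demands, and it is unclear whether the restriction belongs to the proof or to the model.

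We show that the two cases are part of a much larger class, and we construct examples that locate its boundary. Let $f$ be the demand density or, more generally, the second derivative of the expected inventory cost. Throughout, $f$ is positive and continuously differentiable on $(0,\infty)$, the initial inventory is positive, and the yields are independent, bounded and nonconstant. Each guarantee is required for all such yields and all cost parameters.

Our main result concerns mixtures of exponentials, $f(t)=\int e^{-st}\kappa(ds)$, with smallest rate $\lambda$. The expected cost is S-convex for any number of suppliers if and only if $te^{\lambda t}f(t)$ is nondecreasing. When this condition fails, two suppliers with two-valued yields already produce an order that increases with the inventory. On this class, therefore, no other method can give a more general guarantee than S-convexity does. The proof rests on a new family of inverse M-matrices.

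We then drop the mixture assumption. Orders from two suppliers are monotone exactly when $\psi=f'/f$ satisfies $\psi(t')-\psi(t)\le 1/t$ for all $t<t'$. This admits every log-concave density and excludes every heavy-tailed one. A third supplier is far more restrictive: there must be a real $\lambda$ with
$$-1\le t(\psi(t)+\lambda)<5\qquad\text{for all }t>0 .$$
The same condition with "$\le 0$" in place of "$<5$" is sufficient for any number of suppliers.

These results give several sharp thresholds. S-convexity is guaranteed for gamma demand exactly when the shape is at most one, and for the cost $t^p$ with $p>1$ exactly when $p\le2$. Among Weibull demands, only the exponential guarantees monotone orders from three suppliers.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 states the characterizations, which Section 5 applies to standard demands and costs. Section 6 lists open problems. Proofs not given in the text are in the appendix.

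## 2. Literature Review

Our work draws on three lines of research: S-convexity, inverse M-matrices, and inventory models with random yields.

### 2.1. S-Convexity

Chen and Li (2022) define S-convexity as a generalization of continuous M$^\natural$-convexity (Murota and Shioura 2004). They relate it to gross substitutability, to nonincreasing optimal solutions, and to Hessians that are inverse M-matrices. Chen and Li (2021) give the corresponding Hessian test for M$^\natural$-convexity. Parts (a) and (c) of our Lemma 1 adapt theorems 4 and 6 of Chen and Li (2022) to our domain, and we claim no novelty for them. Our contribution is to decide when an expected cost passes these tests.

### 2.2. Inverse M-Matrices

Johnson and Smith (2011) and Dellacherie et al. (2014) survey inverse M-matrices. A classical example has entries $\min\{a_i,a_j\}$ with distinct positive $a_i$ (Markham 1972). Our Hessians average such a kernel against positive measures and add a diagonal term. Averaging does not preserve the inverse M-property in general. We recover it through the association inequality for independent random variables (Esary et al. 1967).

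### 2.3. Random Yield Models

Anupindi and Akella (1993), Dada et al. (2007), and Federgruen and Yang (2009, 2011) study diversification among unreliable suppliers. Chen et al. (2013) consider two suppliers and price-dependent demand. They show that the optimal policy need not be a simple reorder-point policy and give conditions for a monotone response to inventory. Dong et al. (2022) study correlated yields using the monotonicity of a ratio $\mathbb E[\xi_1\mid\xi_2=y]/y$. The same ratio, under a reweighted law, appears in our proof of Theorem 1.

The closest result for many suppliers with unrestricted independent yields that we know of is theorem 8 of Chen and Li (2022). Asking which primitives give comparative statics for all risks is in the spirit of Hart (1975), who studies portfolio choice.

### 2.4. Notations and Terminologies

Write $[n]=\{1,\dots,n\}$. The unit vectors are $\mathbf e_i$, the all-ones vector is $\mathbf e$, and the identity matrix is $\mathbf I$. The sets $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$ index the positive and negative coordinates of $x$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum. The *elasticity* of a positive function $g$ is $tg'(t)/g(t)$.

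A symmetric positive definite matrix is an *inverse M-matrix* if its inverse has nonpositive off-diagonal entries. Principal submatrices inherit this property (Johnson and Smith 2011).

The *association inequality* states that $\mathbb E[AB]\ge\mathbb E[A]\,\mathbb E[B]$ when $A$ and $B$ are bounded, coordinatewise nondecreasing functions of the same independent random variables.

## 3. Random Yield Model

A buyer with initial inventory $x_0>0$ orders $u_i\ge0$ from supplier $i\in[n]$ and receives $u_i\xi_i$. By *yields* we always mean independent, bounded, nonnegative, nonconstant random variables $\xi_1,\dots,\xi_n$. A change of units puts them in $[0,1]$. Let
$$x=(x_0,u),\qquad z=(1,\xi_1,\dots,\xi_n),\qquad W=x^Tz,\qquad X=\{x: x_0>0,\ u\ge0\}.$$
The buyer solves
$$\min_{u\ge0}\ c^Tu+G(x_0,u),\qquad G(x)=\mathbb E[\phi(W)]. \tag{1}$$

We assume that $f=\phi''$ is positive and continuously differentiable on $(0,\infty)$, and we put $\psi=f'/f$. For the newsvendor cost
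$$\phi(t)=\mathbb E[h^+(t-D)^++h^-(D-t)^+],$$
the function $f$ is $h^++h^-$ times the density of the demand $D$. Positive multiples of $f$ play no role in what follows.

The Hessian
$$H(x)=\mathbb E[f(W)zz^T],$$
indexed by $0,\dots,n$, is positive definite on $X$. Hence (1) has at most one solution $u^*(x_0)$.

**Definition 1** (Chen and Li 2022). The convex function $G$ is *S-convex on $X$* if the following holds for all $x,y\in X$ and $i\in\operatorname{supp}^+(x-y)$. There is a direction $d$, equal to $\mathbf e_i$ or to $\mathbf e_i-\beta\mathbf e_j$ with $j\in\operatorname{supp}^-(x-y)$ and $\beta>0$, such that
$$G(x-\alpha d)+G(y+\alpha d)\le G(x)+G(y)$$
for all sufficiently small $\alpha\ge0$.

**Definition 2.** For given yields, *orders are monotone* if $u^*(x_0)\ge u^*(x_0')$ for every $c\in\mathbb R^n$ and all $0<x_0<x_0'$ at which both solutions exist. The function $f$ is

- *$n$-monotone* if orders are monotone for every choice of at most $n$ yields;
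- *universally monotone* if it is $n$-monotone for all $n$;
- *universally S-convex* if $G$ is S-convex on $X$ for all $n$ and all yields.

Let $Q$ be the law obtained by reweighting the law of the yields in proportion to $f(W)$. For nonempty $F\subseteq[n]$, put
$$b^F(x)=H_{FF}^{-1}H_{F0}.$$
This is the coefficient vector in the least-squares regression of the constant $1$ on $\xi_F$ under $Q$.

**Lemma 1.** *Fix the yields.*

a. *$G$ is S-convex on $X$ if and only if $H(x)$ is an inverse M-matrix for all $x\in X$.*

b. *If $b^F(x)\ge0$ for all $x\in X$ and all $F$, then orders are monotone. If orders are monotone, then $b^{[n]}(x)\ge0$ at every $x$ with positive coordinates.*

c. *If $G$ is S-convex on $X$, then orders are monotone.*

**Remark 1** (Exponential tilting). Fix $x$ and $\lambda\in\mathbb R$. Replace $f(t)$ by $e^{\lambda t}f(t)$, and reweight the law of each $\xi_i$ by $e^{-\lambda u_i\xi_i}$. The yields remain independent with the same supports, and $H(x)$ changes only by a positive factor. We may therefore make this replacement when studying the signs of $H^{-1}$ or $b^F$ over all yields.

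**Remark 2** (Positive costs). Each counterexample to monotonicity below is a point $x$ at which $b^{[n]}(x)\not\ge0$, together with the costs $c_i=-\mathbb E[\xi_i\phi'(W)]$. In the newsvendor model these costs are positive when $h^+/h^-$ is small enough, because $W$ is bounded and $D$ is not. Requiring $c$, $h^+$ and $h^-$ to be positive thus changes none of our conclusions about demand densities.

## 4. Properties and Characterizations

### 4.1. Two Suppliers

We begin with two suppliers, which provide the obstruction used in the later results.

**Theorem 1.** *The following statements are equivalent:*

a. *$f$ is 2-monotone.*

b. *Orders are monotone for every pair of two-valued yields.*

c. *$\psi(t')-\psi(t)\le1/t$ whenever $0<t<t'$.*

Condition (c) gives $\limsup_{t'\to\infty}\psi(t')\le\psi(t)+1/t$ for every $t$. It follows that
$$\lambda=-\lim_{t\to\infty}\psi(t)\ \text{ exists in }(-\infty,\infty],\qquad\text{and}\qquad \psi(t)+\lambda\ge-1/t. \tag{2}$$

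### 4.2. S-Convexity of the Expected Cost

We call $f$ a *mixture of exponentials* if $f(t)=\int e^{-st}\kappa(ds)$ for a positive measure $\kappa$ on $[0,\infty)$. Its *smallest rate* is the least point of the support of $\kappa$. Quadratic costs and exponential demands correspond to a point mass $\kappa$.

**Theorem 2.** *Let $f$ be a mixture of exponentials with smallest rate $\lambda$, and suppose that $te^{\lambda t}f(t)$ is nondecreasing. Then $H(x)+\tau\mathbf I$ is an inverse M-matrix for all $n$, all yields, all $x\in X$ and all $\tau\ge0$.*

For instance, the matrix with entries $\mathbb E[\xi_i\xi_j(1+\xi_1+\dots+\xi_n)^{-a}]$ is an inverse M-matrix for every $a\in[0,1]$. The next result shows that the growth condition in Theorem 2 is exact.

**Theorem 3.** *Let $f$ be a mixture of exponentials with smallest rate $\lambda$. The following statements are equivalent:*

a. *$f$ is universally S-convex.*

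b. *$f$ is universally monotone.*

c. *Orders are monotone for every pair of two-valued yields.*

d. *$te^{\lambda t}f(t)$ is nondecreasing.*

*If these statements hold, $\lambda=0$, and the yields have mean one, then $G$ is also M$^\natural$-convex on the interior of $X$.*

Mixtures of exponentials are log-convex. That much of the assumption is necessary.

**Proposition 1.** *If $f$ is universally S-convex, then $f$ is log-convex, $\lambda=-\lim_{t\to\infty}\psi(t)$ is finite, and $te^{\lambda t}f(t)$ is nondecreasing.*

The converse fails, so the mixture assumption in Theorem 2 cannot be weakened to log-convexity.

**Example 1.** For $k=1,2,3$, let $\theta_k=(1-(3-k)/100)^{2/3}$. Let $\psi$ be the continuous function that equals $\log\theta_k$ on $[4k,4k+3]$, is linear between these intervals, and is constant on $(0,4]$ and on $[15,\infty)$. Then $f=\exp\int\psi$ is log-convex, $\lambda=0$, and $-1\le t\psi(t)\le0$.

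Take $x_0=4$ and $u=\mathbf e$. Let $\xi_3$ be uniform on $\{0,4,8\}$. For $i=1,2$, let $\xi_i$ equal $i$ with probability $\delta$ and $0$ otherwise. Given $\xi_3=4(k-1)$, the function $f$ is exponential on the range of $W$. Hence $\xi_1$ and $\xi_2$ are conditionally independent under $Q$, with conditional means
$$\frac{i\delta\theta_k^{\,i}}{1-\delta+\delta\theta_k^{\,i}},\qquad i=1,2.$$
The sequence $\theta_k$ is strictly concave in $k$, and $\theta_k^2$ is strictly convex. For small $\delta$, the two conditional means therefore have second differences of opposite signs.

Modulo affine functions, a function on three points is determined by its second difference. Thus the residuals of $\xi_1$ and $\xi_2$ after regression on $(1,\xi_3)$ have a negative inner product under $Q$. By the Schur complement formula, $(H^{-1})_{12}>0$, and $G$ is not S-convex.

### 4.3. Three or More Suppliers

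Our next result limits every extension of theorem 8 of Chen and Li (2022) in this setting, whether or not it uses S-convexity.

**Theorem 4.** *Suppose that orders are monotone for every choice of two or three yields, each taking at most three values. Then $\lambda=-\lim_{t\to\infty}\psi(t)$ is finite, and*
$$-1\le t(\psi(t)+\lambda)<5\qquad\text{for all }t>0 .$$
*In particular, $Ct^{-1}e^{-\lambda t}\le f(t)\le Ct^5e^{-\lambda t}$ for $t\ge1$, where $C=e^\lambda f(1)$.*

In the other direction, a bound of the same form is sufficient.

**Theorem 5.** *The function $f$ is universally monotone if, for some $\lambda\in\mathbb R$, one of the following holds:*

a. *$-1\le t(\psi(t)+\lambda)\le0$ for all $t>0$.*

b. *$e^{\lambda t}f(t)$ is concave.*

The lower bound $-1$ in Theorem 4 is thus the best possible. If $f$ is log-convex, then $\psi\le-\lambda$, so (2) and Theorem 5(a) give an exact answer.

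**Corollary 1.** *A log-convex $f$ is universally monotone if and only if it is 2-monotone. This holds exactly when $\lambda=-\lim_{t\to\infty}\psi(t)$ is finite and $te^{\lambda t}f(t)$ is nondecreasing.*

## 5. Applications

### 5.1. Newsvendor Costs

**Theorem 6.** *For the newsvendor cost, the following classification holds.*

| Demand density | Universally S-convex | Monotonicity of orders |
|---|---|---|
| Gamma with shape $k$ | if and only if $k\le1$ | universal if $k\le2$; not 3-monotone if $k\ge6$ |
| $a_1e^{-\lambda_1t}+a_2e^{-\lambda_2t}$ with $a_1,a_2>0$ and $\lambda_1<\lambda_2$ | if and only if $a_2\le e^2a_1$ | universal if $a_2\le e^2a_1$; otherwise not 2-monotone |
| No finite exponential moment (e.g., lognormal, Lomax, Weibull with shape below 1) | no | not 2-monotone |
| Normal truncated to $(0,\infty)$, or Weibull with shape above 1 | no | 2-monotone but not 3-monotone |

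**Proof.** For gamma demand, $e^{\lambda t}f(t)$ is proportional to $t^{k-1}$. If $k\le1$, Theorem 3 applies, because
$$t^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}e^{-st}\,ds\qquad(a>0).$$
If $k>1$, then $f$ is not log-convex, and Proposition 1 applies. Theorem 5(b) covers $1\le k\le2$, and Theorem 4 covers $k\ge6$.

In the second row, put $\Delta=\lambda_2-\lambda_1$. The derivative of $te^{\lambda_1t}f(t)$ is $a_1+a_2(1-\Delta t)e^{-\Delta t}$. Its minimum is $a_1-a_2e^{-2}$, so Theorem 3 gives the claims.

For the third row, let $f$ be a 2-monotone density. If $\lambda\le0$ in (2), then $tf(t)$ is nondecreasing, and $f$ is not integrable. Hence $\lambda>0$, and the demand has a finite exponential moment.

In the last row, $\psi$ decreases to $-\infty$, so Theorems 1 and 4 apply. In the last two rows, Lemma 1(c) rules out universal S-convexity. □

### 5.2. Power Costs

Adding a linear term to $\phi$ only shifts $c$, so the next result also covers costs such as $t^p-Kt$.

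**Theorem 7.** *For $p>1$, the function $\mathbb E[W^p]$ is S-convex on $X$ for all $n$ and all yields if and only if $p\le2$. The function $\mathbb E[W\log W]$ is S-convex on $X$ for all $n$ and all yields.*

**Proof.** Here $f$ is proportional to $t^{p-2}$ and to $t^{-1}$, respectively. Theorem 3 applies to the exponents in $[-1,0]$, and Proposition 1 excludes the positive ones. □

Proposition 4 of Chen and Li (2022) states that an upper semicontinuous S-concave function with bounded domain satisfies gross substitutability. Hence, on any compact box in $X$, the functions $-\mathbb E[W\log W]$ and $-\mathbb E[W^p]$ with $1<p\le2$ are gross substitutes utilities.

## 6. Conclusion

Among mixtures of exponentials, we have determined exactly when independent yields guarantee an S-convex cost, and the same condition is necessary for monotone orders. For general smooth positive densities, three suppliers already force an exponential tail up to a polynomial factor.

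Two gaps remain. First, we do not characterize universal monotonicity for all densities. The constant 5 in Theorem 4 is not optimized, and Theorem 6 does not decide gamma shapes strictly between 2 and 6. It would be interesting to know whether 3-monotonicity implies universal monotonicity. Second, we do not characterize universal S-convexity for log-convex functions that are not mixtures of exponentials. Example 1 shows that some further condition is needed there.

## Appendix. Proofs

**Proof of Lemma 1.** We use a standard sensitivity formula. Let $\Phi(t,y)$ be twice continuously differentiable with a positive definite Hessian in $y$. Let $y(t)$ minimize it over a compact box, for $t$ in a compact interval. By strong convexity, $y(t)$ is Lipschitz.

At an interior $t$ where $y$ is differentiable, let $F$ index the coordinates strictly between their bounds. The other coordinates are at an extremum and have derivative zero. Differentiating $\nabla_F\Phi=0$ gives
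$$y_F'(t)=-(\nabla^2_{FF}\Phi)^{-1}\,\partial_t\nabla_F\Phi. \tag{A.1}$$

a. Suppose that $H$ is an inverse M-matrix on $X$. Fix $x,y\in X$ and $i\in\operatorname{supp}^+(x-y)$, and let $B=[x\wedge y,x\vee y]$. Let $v(p)$ minimize $G(v)-p^Tv$ over $B$. Applying (A.1) along a segment of prices shows that $v_i(p)$ does not increase when $p$ increases with $p_i$ fixed.

Put $p=\nabla G(x)$ and $q=\nabla G(y)$. Suppose that $p_i\le q_i$ and that $p_j\ge q_j$ for all $j\in\operatorname{supp}^-(x-y)$. Define $p'_k=\max\{p_k,q_k\}$ on $\operatorname{supp}^+(x-y)$ and $p'_k=q_k$ elsewhere. The optimality conditions give $v(p')=x$ and $v(q)=y$. Since $p'\ge q$ and $p'_i=q_i$, we obtain $x_i\le y_i$, a contradiction.

Hence some direction $d$ allowed in Definition 1 satisfies $(p-q)^Td>0$. The function $G(x-\alpha d)+G(y+\alpha d)$ then has a negative derivative at $\alpha=0$, so $G$ is S-convex.

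Conversely, let $G$ be S-convex, and let $x$ have positive coordinates. Restrict $G$ to a compact box in $X$ that contains $x$ in its interior. By theorem 2 of Chen and Li (2022), the conjugate of a lower semicontinuous S-convex function is submodular. The conjugate of the restriction has Hessian $H(x)^{-1}$ at $\nabla G(x)$, so this matrix has nonpositive off-diagonal entries. Continuity extends the conclusion to $X$.

b. Restrict (1) to a compact box containing $u^*(x_0)$ and $u^*(x_0')$. By (A.1), the derivative of the restricted solution is almost everywhere $-b^F$ on $F$ and zero elsewhere. This proves the first claim.

For the second claim, take $c=-\nabla_uG(x)$. The implicit function theorem gives $du^*/dx_0=-b^{[n]}(x)$.

c. The principal submatrix of $H$ on $\{0\}\cup F$ is an inverse M-matrix. Column $0$ of its inverse is a positive multiple of $(1,-b^F)$. Hence $b^F\ge0$, and (b) applies. □

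**Proof of Theorem 1.** For $n=2$, the first coordinate of $b^{[2]}$ is nonnegative exactly when
$$H_{01}H_{22}\ge H_{02}H_{12}. \tag{A.2}$$
For $y\ge0$, let
$$k(y)=\frac{\mathbb E[\xi_1f(x_0+u_1\xi_1+u_2y)]}{\mathbb E[f(x_0+u_1\xi_1+u_2y)]}>0 .$$
This is the conditional mean of $\xi_1$ under $Q$ given $\xi_2=y$. Let $Y$ and $Y'$ be independent copies of $\xi_2$ under $Q$. Up to a positive factor, the difference between the two sides of (A.2) is
$$\mathbb E[k(Y)]\,\mathbb E[Y^2]-\mathbb E[Y]\,\mathbb E[Yk(Y)]=\tfrac12\,\mathbb E\big[(Y'-Y)\big(k(Y)Y'-k(Y')Y\big)\big]. \tag{A.3}$$

Assume (c). Let $\zeta$ have the conditional law of $\xi_1$ that defines $k(y)$, and let $\zeta'$ have the size-biased version of this law. Size biasing increases a law stochastically, so we may couple them with $\zeta'\ge\zeta$. For $y>0$,
$$(\log k)'(y)=u_2\,\mathbb E\big[\psi(x_0+u_1\zeta'+u_2y)-\psi(x_0+u_1\zeta+u_2y)\big]\le\frac{u_2}{x_0+u_2y}\le\frac1y .$$
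Thus $k(y)/y$ is nonincreasing, and (A.3) is nonnegative. By symmetry, $b^{[2]}\ge0$. Also $b^F>0$ when $F$ is a singleton. Lemma 1(b) now gives (a), which implies (b).

Assume (b). By Lemma 1(b), inequality (A.2) holds for all two-valued yields at $u=\mathbf e$. Let $\xi_2$ take the values $0<y<y'$. Then (A.3) gives $k(y)/y\ge k(y')/y'$.

Let $\xi_1$ equal $a>0$ with probability $\delta$ and $0$ otherwise. As $\delta\downarrow0$,
$$\frac{k(y)}{\delta a}\to\frac{f(x_0+a+y)}{f(x_0+y)} .$$
Hence $f(x_0+a+y)/(yf(x_0+y))$ is nonincreasing in $y$. Its logarithmic derivative gives
$$\psi(x_0+a+y)-\psi(x_0+y)\le1/y.$$
Letting $x_0\downarrow0$ proves (c). □

**Proof of Theorem 2.** By Remark 1, we may assume $\lambda=0$, so that $tf(t)$ is nondecreasing. By continuity of the inverse, we may assume that $\tau>0$ and that all coordinates of $x$ are positive. Write $H_\tau=H(x)+\tau\mathbf I$.

*Step 1: Decomposing the Hessian.* For $s\ge0$, let $\mathbb E_s$ denote expectation after reweighting by $e^{-sW}$, and put $m(s)=\mathbb E_s[z]$. The coordinates of $z$ remain independent under $\mathbb E_s$. Each $m_i$ is positive and nonincreasing, because $m_i'(s)=-x_i\operatorname{Var}_s(z_i)$.

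The measure $\ell(ds)=\mathbb E[e^{-sW}]\,\kappa(ds)$ has finite mass $\mathbb E[f(W)]$. By independence,
$$H=M+V,\qquad M=\int mm^T\,d\ell,$$
where $V$ is diagonal with $V_{ii}=\int\operatorname{Var}_s(z_i)\,d\ell\ge0$.

Let $\nu_i$ be the positive measure on $[0,\infty]$ with $\nu_i([s,\infty])=m_i(s)$. For $a\in[0,\infty]$, define
$$U(a)=\int_{s\le a}d\ell,\qquad w(a)=\int_{s\le a}m\,d\ell,\qquad \gamma(a)=H_\tau^{-1}w(a).$$
Fubini's theorem gives
$$\int U(a\wedge a')\,\nu_i(da')=w_i(a),\qquad \int w(a')\,\nu_i(da')=M\mathbf e_i. \tag{A.4}$$
Consider the symmetric kernel
$$K_\tau(a,a')=U(a\wedge a')-w(a)^TH_\tau^{-1}w(a').$$
By (A.4),
$$\int K_\tau(a,a')\,\nu_i(da')=\mathbf e_i^T(H_\tau-M)\gamma(a)=(V_{ii}+\tau)\,\gamma_i(a). \tag{A.5}$$

*Step 2: A nonnegative kernel satisfies a stronger lower bound.* Suppose that $K_\tau\ge0$ everywhere. Then $\gamma(a)\ge0$ for all $a$, by (A.5).

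Put $C=\mathbb E[Wf(W)]=x^Tw(\infty)>0$. Both $Wf(W)$ and $\gamma(a)^Tz$ are nondecreasing in the yields. The association inequality gives
$$x^TH\gamma(a)=\mathbb E\big[Wf(W)\,\gamma(a)^Tz\big]\ge C\,\gamma(a)^Tm(0).$$
With $\eta=\min_i x_i/m_i(0)>0$, it follows that
$$(C+\tau\eta)\,\gamma(a)^Tm(0)\le x^TH_\tau\gamma(a)=x^Tw(a)\le C .$$
Put $\epsilon=\tau\eta/(C+\tau\eta)>0$. Since $m$ is nonincreasing, $\gamma(a)^Tm(s)\le1-\epsilon$ for all $a$ and $s$. For $a'\le a$, this gives
$$K_\tau(a,a')=\int_{s\le a'}\big(1-\gamma(a)^Tm(s)\big)\,\ell(ds)\ge\epsilon\,U(a').$$
By symmetry,
$$K_\tau(a,a')\ge\epsilon\,U(a\wedge a')\qquad\text{for all }a,a'. \tag{A.6}$$

*Step 3: Continuation in $\tau$.* Let $T$ be the set of $\tau>0$ for which $K_\tau\ge0$ everywhere. It is closed in $(0,\infty)$. With $C'=\|m(0)\|^2U(\infty)$, we have
$$\|w(a)\|\,\|w(a')\|\le C'\,U(a\wedge a').$$
Hence $K_\tau(a,a')\ge(1-C'/\tau)\,U(a\wedge a')$, so $T$ contains all large $\tau$. Moreover,
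$$|K_\sigma(a,a')-K_\tau(a,a')|\le C'\,\|H_\sigma^{-1}-H_\tau^{-1}\|\,U(a\wedge a').$$
Together with (A.6), this shows that $T$ is open. Therefore $T=(0,\infty)$, and $\gamma(a)\ge0$ for all $a$ and all $\tau>0$.

*Step 4: Signs of the inverse.* For $i\ne j$, the second identity in (A.4) gives
$$0\le\int\gamma_i(a)\,\nu_j(da)=(H_\tau^{-1}M)_{ij}=-(H_\tau^{-1})_{ij}\,(V_{jj}+\tau).$$
Thus $(H_\tau^{-1})_{ij}\le0$. □

**Proof of Theorem 3.** Theorem 2 and Lemma 1 give (d)⇒(a)⇒(b), and (b)⇒(c) is immediate.

For (c)⇒(d), note that $-\psi(t)$ is the mean of the probability measure proportional to $e^{-st}\kappa(ds)$. As $t\to\infty$, this mean tends to the least point of the support of $\kappa$. The constant $\lambda$ in (2) is therefore the smallest rate. By Theorem 1 and (2), the logarithmic derivative $1/t+\lambda+\psi(t)$ of $te^{\lambda t}f(t)$ is nonnegative.

Now let $\lambda=0$, and let the yields have mean one. In the proof of Theorem 2, we have $U(a)>0$ for $a>0$, and $w(a)/U(a)\to m(0)=\mathbf e$ as $a\downarrow0$. Hence $H_\tau^{-1}\mathbf e\ge0$, so $H_\tau^{-1}$ is a diagonally dominant M-matrix for every $\tau>0$. By theorem 1 of Chen and Li (2021), a twice continuously differentiable function on an open box is M$^\natural$-convex exactly when this holds at every point. □

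**Proof of Proposition 1.** Take two Bernoulli yields and $x=(t,a,a')$ with positive coordinates. By Lemma 1(a), $(H^{-1})_{12}\le0$, which means $H_{00}H_{12}\ge H_{01}H_{02}$. This reduces to
$$f(t)f(t+a+a')\ge f(t+a)f(t+a'),$$
so $f$ is log-convex. By Lemma 1(c) and Theorem 1, (2) holds. Since $\psi$ is nondecreasing, $\lambda$ is finite, and (2) gives the last claim. □

**Proof of Theorem 4.** Theorem 1 gives (2), which contains the lower bound. We take $u=\mathbf e$ throughout. By Lemma 1(b), $b^{[3]}\ge0$ for all yields with at most three values.

*Step 1: $\lambda$ is finite.* Otherwise $\psi\to-\infty$, so $f(t+1)/f(t)\to0$. Take $x_0=1$ and
$$\xi_1\in\{0,1\},\qquad\xi_2\in\{1,2\},\qquad\xi_3\in\{0,R,2R\}.$$
Let $\xi_1$ and $\xi_2$ each take the lower value with probability $\delta$. Choose the law of $\xi_3$ so that its three values are equally likely under $Q$.

As $R\to\infty$, the conditional $Q$-law of $(\xi_1,\xi_2)$ given $\xi_3=R$ or $\xi_3=2R$ concentrates at $(0,1)$. The conditional law given $\xi_3=0$ does not depend on $R$, and it concentrates at $(1,2)$ as $\delta\downarrow0$. Taking the limits in this order, the $Q$-law of $(\xi_1,\xi_2,\xi_3/R)$ tends to the uniform law on
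$$(1,2,0),\qquad(0,1,1),\qquad(0,1,2).$$
These vectors are linearly independent, and each has inner product $1$ with $(-1,1,0)$. The regression coefficients of $1$ on $(\xi_1,\xi_2,\xi_3/R)$ therefore tend to $(-1,1,0)$. Thus $b^{[3]}_1<0$ for suitable $\delta$ and $R$, a contradiction.

*Step 2: A third supplier adds a constant to the weight.* Put $g(t)=e^{\lambda t}f(t)$. By Remark 1, $b^{[3]}\ge0$ also holds with $g$ in place of $f$. Since $g'/g\to0$, we have $g(R+t)/g(R)\to1$ as $R\to\infty$, uniformly for bounded $t$.

Fix $\rho>0$, $x_0>0$, and two-valued yields $\xi_1,\xi_2$. Let $\xi_3$ take the values $0$, $R$, $R^2$ with probabilities proportional to
$$1,\qquad\frac{\rho}{g(R)},\qquad\frac1{R\,g(R^2)} .$$
Compute $H$ with these unnormalized weights, which does not affect $b^{[3]}$. For $i,j\in\{0,1,2\}$, as $R\to\infty$,
$$H_{ij}\to\mathbb E\big[(g(x_0+\xi_1+\xi_2)+\rho)z_iz_j\big],\qquad H_{i3}=O(R),\qquad H_{33}\sim R^3 .$$
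Eliminating the third unknown from the equations for $b^{[3]}$ changes each $H_{ij}$ by $H_{i3}H_{j3}/H_{33}=O(1/R)$. The first two coordinates of $b^{[3]}$ therefore converge to the vector $b^{[2]}$ for the weight $g+\rho$.

Hence (A.2) holds for $g+\rho$ and all two-valued yields at $u=\mathbf e$. This is all that the proof of (b)⇒(c) in Theorem 1 uses. Consequently,
$$\frac{g'(t')}{g(t')+\rho}-\frac{g'(t)}{g(t)+\rho}\le\frac1t\qquad(0<t<t',\ \rho>0). \tag{A.7}$$

*Step 3: Bounding the elasticity.* Suppose that $E=t'g'(t')/g(t')\ge5$ at some $t'$. Choose $\rho=(E/4-1)g(t')$. The first fraction in (A.7) then equals $4/t'$, and
$$\frac{g(t')+\rho}{\rho}=\frac{E}{E-4}\le5.$$
Integrating (A.7) over $t\in[t'/4,t']$ gives
$$3-\log4\le\log\frac{g(t')+\rho}{g(t'/4)+\rho}<\log5 .$$
This contradicts $e^3>20$. The elasticity of $g$ thus lies in $[-1,5)$, and integration gives the bounds on $f$. □

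**Proof of Theorem 5.** By Lemma 1(b) and continuity, it suffices to prove $b^F(x)\ge0$ when all coordinates of $x$ are positive. By Remark 1, we may assume $\lambda=0$.

Let $b$ minimize $\mathbb E[f(W)(1-b^T\xi_F)^2]$ subject to $b\ge0$. Put $r=1-b^T\xi_F$ and $A=\{i\in F:b_i>0\}$. The optimality conditions are
$$\mathbb E[f(W)\xi_jr]\le0\quad(j\in F),\qquad\text{with equality for }j\in A. \tag{A.8}$$
In particular, $A$ is nonempty. We show that the reverse inequality holds for every $j\in F\setminus A$. Then $b$ solves the unconstrained normal equations, so $b^F=b\ge0$.

a. Here $f$ is nonincreasing and $tf(t)$ is nondecreasing. Let $S=\sum_{i\in A}u_i\xi_i$, and condition on the yields outside $A$. The function
$$Sf(W)=\frac SW\cdot Wf(W)$$
is nondecreasing in $\xi_A$. The residual $r$ depends only on $\xi_A$ and is nonincreasing in it. By (A.8) and the association inequality,
$$0=\mathbb E[Sf(W)r]\le\mathbb E[Sf(W)]\,\mathbb E[r],$$
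so $\mathbb E[r]\ge0$.

For $j\notin A$, both $f(W)\xi_j$ and $r$ are nonincreasing in $\xi_A$. The same conditioning gives
$$\mathbb E[f(W)\xi_jr]\ge\mathbb E[f(W)\xi_j]\,\mathbb E[r]\ge0.$$

b. For $i\ne j$, let
$$\bar f(t)=\mathbb E\Big[f\Big(t+x_0+\sum_{k\ne i,j}u_k\xi_k\Big)\Big].$$
This function is positive and concave, hence log-concave. Relative to its original product law, the pair $(\xi_i,\xi_j)$ has $Q$-density proportional to $\bar f(u_i\xi_i+u_j\xi_j)$. The conditional law of $\xi_j$ therefore decreases with $\xi_i$ in the likelihood ratio order, and $\operatorname{Cov}_Q(\xi_i,\xi_j)\le0$ (Lehmann 1966).

By (A.8), $\mathbb E_Q[r]=\mathbb E_Q[r^2]\ge0$. Hence, for $j\notin A$,
$$\mathbb E_Q[\xi_jr]=\mathbb E_Q[\xi_j]\,\mathbb E_Q[r]-\sum_{i\in A}b_i\operatorname{Cov}_Q(\xi_i,\xi_j)\ge0 .\qquad\square$$
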